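# Estimating Ordinal Search Models in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

Preprint, January 2027

**Contents.** 1 Introduction · 2 Method · 3 Conclusion · A Generic proofs · B BOS Model proofs · C GOD Model proofs

## Abstract

We study maximum likelihood estimation in the Binary Ordinal Search (BOS) model with $m$ categories. The algorithm of Michel, Ramlaoui and Rudkiewicz takes $O(m^5+m^3\log\frac1\varepsilon)$ operations, and its guarantee rests on a log-concavity conjecture. We give a deterministic algorithm that needs no conjecture and comes within $\varepsilon$ of the global maximum of the average log-likelihood. Its cost, precomputation included, is linear in the number of distinct observations and polylogarithmic in $m/\varepsilon$. We also compute the $m^3$ exact coefficients of the BOS likelihood in $O(m^3\log m\log\log m)$ operations. For the Globally Ordered Data (GOD) model, we lower the cost of the coefficients from $O(m^22^m)$ to $O(m^4)$, which answers a question of the same authors.

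**Keywords:** Ordinal data, Binary Ordinal Search, Parameter estimation, Complexity

## 1 Introduction

Ratings, grades and stages of a disease are ordered, but the distances between their categories have no meaning. Such data can be clustered with a mixture of ordinal distributions. Each iteration of the fitting algorithm then solves a weighted univariate likelihood problem for every cluster and every variable, so this problem must be solved quickly and reliably.

Several families of distributions are available. Cumulative and latent variable models are surveyed by Agresti [2010]. Another approach describes how an answer is produced. In the BOS model of Biernacki and Jacques [2016], the answer is the outcome of a binary search with unreliable comparisons. Their EM algorithm treats the search path as missing data, at a cost exponential in the number $m$ of categories.

The closest work, and to our knowledge the best previous one, is that of Michel et al. [2024]. They compute the BOS probabilities as polynomials in the precision parameter and apply ternary search. This is justified if the probabilities are log-concave, which they conjecture and check numerically for $m\le94$. They also introduce the GOD model and leave open whether its coefficients can be computed in polynomial time.

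In this paper, we replace the polynomial dependence on $m$ in BOS estimation by a polylogarithmic one, and we remove the need for the conjecture. In the table, the sample has $n\le m$ distinct values with $B$-bit weights. Our first bound counts bit operations, and the other entries count arithmetic operations.

| Task | Michel et al. [2024] | This paper |
|---|---|---|
| BOS estimation | $O(m^5+m^3\log\frac1\varepsilon)$, conditional | $n\,(B+\log\frac m\varepsilon)^{O(1)}$, unconditional |
| Exact BOS coefficients | $O(m^5)$ | $O(m^3\log m\log\log m)$ |
| Exact GOD coefficients | $O(m^22^m)$ | $O(m^4)$ |

Our unconditional guarantee concerns the value of the likelihood. Whenever log-concavity holds, we also recover the guarantee of ternary search on the precision parameter, within the same time bound.

The main step is to show that the BOS log-likelihood, as a function of the observation and both parameters, is close to a polynomial of small degree on each of polylogarithmically many cells. Several tools are borrowed. Our starting recursion is that of Michel et al. in other coordinates. The bound on the length of the search is a classical property of random binary search trees [Devroye, 1988]. Summing polynomial expansions over geometrically growing cells is the idea of the fast multipole method [Greengard and Rokhlin, 1987]. The exact algorithms use binary splitting [Chudnovsky and Chudnovsky, 1988] and the random walk description of a Bernoulli change-point estimator [Hinkley and Hinkley, 1970].

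## 2 Method

We state the results in this section and prove them in the appendices.

### 2.1 Univariate model

#### 2.1.1 Notations and goal

Let $m\ge2$. The sample consists of distinct categories $x_1,\dots,x_n\in[\![1,m]\!]$ with positive integer weights $w_i$ of at most $B$ bits. After scaling, this covers the fixed-point weights of a clustering algorithm. For a position $\mu\in[\![1,m]\!]$ and a precision $\pi$, let

$$L(\mu,\pi)=\frac{1}{\sum_iw_i}\sum_{i=1}^nw_i\log\Pr(x_i\mid\mu,\pi).$$

A pair $(\hat\mu,\hat\pi)$ is *$\varepsilon$-optimal* if $L(\hat\mu,\hat\pi)\ge\max L-\varepsilon$. We may assume that $\varepsilon\le\frac12$ is a power of $\frac12$. We write

$$q=1-\pi,\qquad\Lambda=\log_2(m/\varepsilon).$$

Polynomials have rational coefficients and are stored as dense lists. All implied constants are absolute.

#### 2.1.2 Optimization

We cut the parameter space into cells on which each probability varies by a bounded factor. On such a cell, a short Taylor series replaces the logarithm by a polynomial. A polynomial in $(\mu,\pi)$ can then be maximized globally, whether or not it is concave. These steps are detailed in appendix A.

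### 2.2 Stochastic Binary Ordinal Search

#### 2.2.1 Probabilistic model

The search starts from $[\![1,m]\!]$. A uniform breakpoint $y$ divides the current interval into the part below $y$, the singleton $\{y\}$ and the part above $y$. With probability $\pi\in[0,1]$, the comparison is perfect and the search keeps the nonempty part nearest to $\mu$. Otherwise it keeps a part drawn with probability proportional to its size. The singleton eventually reached is the observation $x$.

**Definition 1** (State)**.** *The state of $(x,\mu)$ is*

$$(a,d,c)=\begin{cases}(x-1,\ \mu-x,\ m-\mu)&\text{if }x\le\mu,\\ (m-x,\ x-\mu,\ \mu-1)&\text{if }x>\mu.\end{cases}$$

*Any triple $s=(a,d,c)$ of nonnegative integers is a state of the model with $h(s)=a+d+c+1$ categories. In that model, we set $Q(s)=h(s)\Pr(x\mid\mu,\pi)$.*

Reversing the order of the categories preserves the model, so $Q(s)$ is a well-defined function of $\pi$.

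#### 2.2.2 Parameter estimation

**Likelihood evaluation.** The whole family of BOS distributions has a short approximate description.

**Theorem 1** (Compressed likelihood)**.** *In $\Lambda^{O(1)}$ bit operations, one can compute a partition of $[\![0,m-1]\!]^3$ into boxes and, on each box, a polynomial $\tilde Q(a,d,c,\pi)$ of degree $O(\Lambda^2)$, such that*

$$(1-\varepsilon)Q\le\tilde Q\le Q$$

*for every state of the box and every $\pi\in[0,1]$.*

**Computing the coefficients.** Each of the $m^2$ functions $\pi\mapsto\Pr(x\mid\mu,\pi)$ is a polynomial of degree less than $m$ [Michel et al., 2024, Theorem 1]. The table of their coefficients has $m^3$ entries, so the next bound is optimal up to logarithmic factors.

**Theorem 2** (Exact coefficients)**.** *All these coefficients can be computed in $O(m^3\log m\log\log m)$ operations in $\mathbb Q$. Without fast polynomial multiplication, $O(m^4)$ operations suffice.*

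**Method efficiency.** Our main result uses Theorem 1 and never builds the exact table.

**Theorem 3** (Global estimation in near-linear time)**.** *For every $m$ and every weighted sample, a deterministic algorithm computes an $\varepsilon$-optimal pair $(\hat\mu,\hat\pi)$ for the BOS model in $n(B+\Lambda)^{O(1)}$ bit operations, all precomputation included.*

**Log concavity.** Under the hypothesis of Michel et al., accuracy in value gives accuracy in $\pi$.

**Proposition 1** (Accuracy of the precision)**.** *There is an absolute integer constant $C$ with the following property. Suppose that, for the given $m$, all the functions $\pi\mapsto\Pr(x\mid\mu,\pi)$ are log-concave. If $(\hat\mu,\hat\pi)$ is $2^{-C\Lambda^2}$-optimal, then $\hat\pi$ is within $\varepsilon$ of the unique maximizer of $L(\hat\mu,\cdot)$.*

Theorem 3 finds such a pair in $n(B+\Lambda)^{O(1)}$ bit operations.

### 2.3 Globally Ordered Data model

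#### 2.3.1 Probabilistic model

Let $E_k\in\{0,1\}^{m-1}$ consist of $k-1$ ones followed by zeros, and let $\pi\in[\frac12,1]$. A vector $b$ is obtained by flipping each bit of $E_\mu$ independently with probability $q$. The observation is uniform on $\mathcal M(b)=\operatorname{argmin}_k\|b-E_k\|_1$. Hence

$$\Pr(x\mid\mu,\pi)=\sum_{r=0}^{m-1}u(\mu,x,r)\,\pi^{m-1-r}q^r,\qquad u(\mu,x,r)=\sum_{\substack{b:\ x\in\mathcal M(b)\\ \|b-E_\mu\|_1=r}}\frac1{|\mathcal M(b)|}.$$

#### 2.3.2 Parameter estimation

**Theorem 4** (Polynomial time for the GOD model)**.** *All the coefficients $u(\mu,x,r)$ can be computed in $O(m^4)$ operations in $\mathbb Q$. An $\varepsilon$-optimal pair can be computed in $(m+B+\Lambda)^{O(1)}$ bit operations.*

## 3 Conclusion

Global maximum likelihood estimation in the BOS model is possible in time linear in the number of distinct observations and polylogarithmic in the number of categories. The GOD model can be estimated in polynomial time.

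We have not proved the log-concavity conjectures of Michel et al.; Theorems 1 to 4 do not use them. The exponent and constants in Theorem 3 are large, and we report no experiments. For small $m$, the exact recursions behind Theorems 2 and 4 are the natural ones to implement.

## A Generic proofs

Let $\mathcal P_K$ be the set of finite sums of products of at most $K$ factors $\alpha\pi+\beta q$ with $\alpha,\beta\ge0$.

**Lemma 1** (Precision grid)**.** *Let $K\ge2$, let $\delta$ be the largest power of $\frac12$ not exceeding $\varepsilon/K$, and let $\pi^\circ$ be the point of $[\delta,1-\delta]$ nearest to $\pi\in[0,1]$.*

1. *Every $f\in\mathcal P_K$ satisfies $f(\pi^\circ)\ge(1-\varepsilon)f(\pi)$.*
2. *The interval $[\delta,1-\delta]$ is the union of $O(K\log\frac1\delta)$ explicit rational intervals, on each of which every nonzero $f\in\mathcal P_K$ varies by a factor of at most $e$.*

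*Proof.* Moving from $\pi$ to $\pi^\circ$ multiplies each factor by at least $1-\delta$, and $(1-\delta)^K\ge1-\varepsilon$.

For the second claim, cut each interval $[2^{-i-1},2^{-i}]\subset[\delta,\frac12]$ into $K$ equal parts, and add their reflections about $\frac12$. On each part, both $\pi$ and $q$ vary by a factor of at most $1+1/K$. So $f$ varies by a factor of at most $(1+1/K)^K\le e$. □

**Lemma 2** (Logarithm)**.** *Let $f$ be a polynomial in at most four variables, positive on a set $S$, with $\sup_Sf\le110\inf_Sf$. Given $f$ and a rational point $z_0\in S$, a polynomial $g$ with $|g-\log f|\le\varepsilon$ on $S$ can be computed in time polynomial in the input size and $\log\frac1\varepsilon$.*

*Proof.* Let $Z=110f(z_0)$, so that $110^{-2}\le f/Z\le1$ on $S$. Take a rational $\ell$ within $\varepsilon/2$ of $\log Z$, and set

$$g=\ell-\sum_{i=1}^{r}\frac{(1-f/Z)^i}{i}.$$

The remainder of the series is at most $110^2(1-110^{-2})^r$. This is below $\varepsilon/2$ for some $r=O(\log\frac1\varepsilon)$. □

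**Lemma 3** (Maximization)**.** *Given $g\in\mathbb Q[\mu,\pi]$, a finite integer interval $M$ and a compact rational interval $I$, one can find $\hat\mu\in M$ and a rational $\hat\pi\in I$ with $g(\hat\mu,\hat\pi)\ge\max_{M\times I}g-\varepsilon$. The time is polynomial in the input size and $\log\frac1\varepsilon$, with endpoints written in binary.*

*Proof.* We use the following result of Collins [1975]: for a fixed number of variables, quantifier elimination over the reals takes time polynomial in the number, degrees and coefficient lengths of the polynomials.

For rational $\tau$, this and real root isolation describe

$$S_\tau=\{\mu\in[\min M,\max M]:\ \exists\pi\in I,\ g(\mu,\pi)\ge\tau\}$$

as a finite union of points and closed intervals with algebraic endpoints. Taking floors and ceilings of the endpoints decides whether $S_\tau$ contains an integer, and finds one if so.

On the rectangle, $|g|$ and $|\partial_\pi g|$ have an explicit bound of polynomial bit length. Bisection therefore finds $\tau\ge\max_{M\times I}g-\varepsilon/2$ and an integer $\hat\mu\in S_\tau$. Root isolation gives an algebraic $\pi\in I$ with $g(\hat\mu,\pi)\ge\tau$. Using the derivative bound, we round it inside $I$ at a loss of at most $\varepsilon/2$. □

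## B BOS Model proofs

### B.1 Notations

For a state $s=(a,d,c)$, relabel the categories as $[\![-a,d+c]\!]$, with $x=0$ and $\mu=d$. We call $[\![-a,-1]\!]$, $[\![1,d]\!]$ and $[\![d+1,d+c]\!]$ the three *blocks*.

A *path* $\gamma=(y_1,\dots,y_k)$ lists the breakpoints of a search that returns $0$, up to the first breakpoint $y_k=0$. If the search reaches $\{0\}$ earlier, this last step has probability one. Let $e_i$ be the interval before step $i$, let $e_{k+1}=\{0\}$, and let $h_i=|e_i|$.

Set $\chi_i=1$ if a perfect comparison at step $i$ selects $e_{i+1}$, and $\chi_i=0$ otherwise. By the definition of the model:

- for $i<k$, we have $\chi_i=0$ exactly when $1\le y_i\le d$;
- we have $\chi_k=0$ exactly when $d\ge1$ and $1\in e_k$.

Summing over paths gives

$$\Pr(x\mid\mu,\pi)=\sum_\gamma\prod_{i=1}^k\frac1{h_i}\Big(\pi\chi_i+q\frac{h_{i+1}}{h_i}\Big).\tag{1}$$

Multiplying by $h(s)=\prod_ih_i/h_{i+1}$, we obtain

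$$Q(s)=\sum_\gamma\omega(\gamma),\qquad\omega(\gamma)=\prod_{i=1}^k\Big(\frac{\pi\chi_i}{h_{i+1}}+\frac q{h_i}\Big).\tag{2}$$

The point of this normalization is that $\omega$ is nonincreasing in every $h_i$.

Let $\mathcal N(s)=\{(a',d,c):0\le a'<a\}\cup\{(a,d,c'):0\le c'<c\}$. Splitting (2) according to $y_1$ gives

$$Q(s)=\pi\mathbb 1\{d=0\}+\frac q{h(s)}+\sum_{s'\in\mathcal N(s)}\Big(\frac\pi{h(s')}+\frac q{h(s)}\Big)Q(s')+\frac q{h(s)}\sum_{d'=0}^{d-1}Q(a,d',0).\tag{3}$$

The last sum comes from $1\le y_1\le d$. After such a step, the rules for $\chi$ are those of the state $(a,y_1-1,0)$.

Let $Q_K$ be the sum (2) restricted to paths with at most $K$ steps. Then $Q_0=0$ and $Q_K(s)\in\mathcal P_K$. Substituting $Q_K$ in the right side of (3) gives $Q_{K+1}$.

### B.2 Truncation and regularity

**Lemma 4** (Length of the search)**.** *For every integer $t\ge2$,*

$$\sum_\gamma t^k\prod_{i=1}^k\frac1{h_i}\le t\,h(s)^{2(t-1)}.$$

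*Proof.* The sum depends only on $a$ and $b=d+c$. Calling it $\Phi(a,b)$, we have

$$\Phi(a,b)=\frac t{a+b+1}\Big(1+\sum_{a'<a}\Phi(a',b)+\sum_{b'<b}\Phi(a,b')\Big).$$

Let $\varphi(a)=\binom{a+t-1}{t-1}$. Then $1\le\varphi(a)\le(a+1)^{t-1}$ and $t\sum_{a'<a}\varphi(a')=a\varphi(a)$. The bound $\Phi(a,b)\le t\varphi(a)\varphi(b)$ follows by induction on $a+b$, since the parenthesis is at most $1+(a+b)\varphi(a)\varphi(b)$. □

**Lemma 5** (Truncation)**.** *For all $\pi\in[0,1]$, we have $(1-2^{-K}h(s)^4)\,Q(s)\le Q_K(s)\le Q(s)$.*

*Proof.* Write $h=h(s)$. Set $\kappa=q$ if $d\ge1$, and $\kappa=1$ otherwise. The path with one step gives

$$Q(s)\ge\kappa/h.\tag{4}$$

If $d\ge1$, every path has some $\chi_i=0$, because either $1$ is a breakpoint or $1\in e_k$. So in all cases the term of $\gamma$ in (1) is at most $\kappa\prod_ih_i^{-1}$. Lemma 4 with $t=2$ yields $Q(s)-Q_K(s)\le\kappa2^{-K}h^3$. We conclude with (4). □

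The next lemma replaces log-concavity in our method.

**Lemma 6** (Neighbouring states)**.** *Let $s'$ be obtained from $s$ by raising one coordinate from $j$ to $j+1$, where $j\ge2K\ge2$. For all $\pi\in[0,1]$,*

$$e^{-K/j}Q_K(s)\le Q_K(s')\le e^{2K/j}Q_K(s).$$

*Proof.* For the lower bound, insert a new category in the relevant block, at the end farthest from $0$. Keeping the same categories as breakpoints maps the paths of $s$ injectively to paths of $s'$. It preserves the number of steps and all the $\chi_i$.

An interval $e_i$ gains the new category only if it contains the whole old block, and then $h_i\ge j+1$. So each $1/h_i$ is multiplied by at least $(j+1)/(j+2)\ge e^{-1/j}$. The same holds for each of the at most $K$ factors of $\omega$.

For the upper bound, take a path $\gamma'$ of $s'$ with at most $K$ steps. Choose a category $z$ of the enlarged block that is not a breakpoint of $\gamma'$. There are at least $j+1-K$ choices. Deleting $z$ gives a path $\gamma$ of $s$ with the same number of steps.

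No $h_i$ increases, and the $\chi_i$ with $i<k$ are unchanged. Nor does $\chi_k$ decrease: if $d\ge1$ and $\chi_k=1$, then category $1$ is a breakpoint, so it is not deleted. Thus $\omega(\gamma')\le\omega(\gamma)$.

The pair $(\gamma',z)$ is determined by $\gamma$ and the rank of $z$ in its block, which has $j+1$ possible values. Therefore

$$(j+1-K)\,Q_K(s')\le(j+1)\,Q_K(s).$$

Finally, $(j+1)/(j+1-K)\le1+2K/j\le e^{2K/j}$. □

### B.3 Efficient computation of the likelihood

*Proof of Theorem 1.* Set

$$K=\lceil\log_2(2(3m)^4/\varepsilon)\rceil,\qquad N=\lceil\log_2(2K/\varepsilon)\rceil.$$

Both are $O(\Lambda)$. On the cube $[\![0,m-1]\!]^3$ we have $h\le3m$, so Lemma 5 gives $Q_K\ge(1-\varepsilon/2)Q$.

*Boxes.* Let $j_0=0$ and $j_{r+1}=j_r+\lfloor j_r/(2K)\rfloor+1$. Partition $[\![0,m-1]\!]$ into the intervals $J_r=[\![j_r,j_{r+1}-1]\!]$, truncating the last one. Since $j_1=1$ and $j_{r+1}>(1+\frac1{2K})j_r$, there are $O(K\log m)=O(\Lambda^2)$ intervals. The boxes are the products of three of them.

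*Approximation.* Let $H$ be the maximum of $h$ on a box. On that box $H/2\le h\le H$, and the polynomial

$$\iota(s)=\frac1H\sum_{i=0}^{N-1}\Big(1-\frac{h(s)}H\Big)^i=\frac{1-(1-h(s)/H)^N}{h(s)}$$

lies between $(1-2^{-N})/h(s)$ and $1/h(s)$.

In the right side of (3), replace $1/h(s)$ by $\iota(s)$ and $1/h(s')$ by $\iota(s')$. Iterating the resulting map from $\tilde Q_0=0$ defines $\tilde Q_1,\dots,\tilde Q_K$ on the cube. After expansion, every term of (3) is nonnegative and contains at most one reciprocal. By induction,

$$(1-2^{-N})^kQ_k\le\tilde Q_k\le Q_k.$$

Hence $\tilde Q=\tilde Q_K$ satisfies

$$(1-\varepsilon)Q\le(1-\varepsilon/2)Q_K\le\tilde Q\le Q_K\le Q.\tag{5}$$

*Degree.* Suppose that $f$ is polynomial on each box. For $a\in J_r$, the sum $\sum_{a'<a}f(a',d,c,\pi)$ consists of complete sums over $J_0,\dots,J_{r-1}$ and a sum from $j_r$ to $a-1$. By Faulhaber's formula for sums of powers, it is polynomial on each box, with degree larger by at most one.

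The same applies to the sums over $c'$ and $d'$. The latter uses the boxes whose third factor is $J_0=\{0\}$. Each iteration thus raises the degree by at most $N+1$, and $\deg\tilde Q\le K(N+1)=O(\Lambda^2)$.

*Cost.* There are $O(\Lambda^6)$ boxes and four variables. Each iteration is therefore an affine map between coefficient lists of length $\Lambda^{O(1)}$. Its entries are built from the coefficients of $\iota$, powers of the endpoints $j_r$, and the coefficients of Faulhaber polynomials of degree $O(\Lambda^2)$. They are rationals computable in $\Lambda^{O(1)}$ bit operations.

Put these entries over a common denominator. One iteration then adds $\Lambda^{O(1)}$ bits to the numerators and to the common denominator of the current list. The $K$ iterations thus take $\Lambda^{O(1)}$ bit operations. □

### B.4 Algorithm

*Proof of Theorem 3.* We keep the notation of B.3 and use the intervals $I$ of Lemma 1 for the same $K$.

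*Step 1: logarithms.* If $J_r$ is not a singleton, then $j_r\ge2K$, and crossing $J_r$ takes at most $j_r/(2K)$ unit steps. By Lemma 6, each step changes $\log Q_K$ by at most $2K/j_r$. So moving one coordinate within a box changes $Q_K$ by a factor of at most $e$. By Lemma 1, the same holds for moving $\pi$ within $I$.

By (5), $\tilde Q$ therefore varies by a factor of at most $2e^4<110$ on the product of a box and an interval $I$. It is positive there by (4). Lemma 2 and (5) give, on each such product, a polynomial $g$ with

$$|g-\log Q|\le\varepsilon-\log(1-\varepsilon)\le3\varepsilon.$$

We compute all these polynomials and put them over a common denominator, in $\Lambda^{O(1)}$ bit operations.

*Step 2: summation over the sample.* Fix $I$ and an observation $x_i$. On each side of $x_i$, the state of $(x_i,\mu)$ has $a$ constant, while $d$ and $c$ are affine in $\mu$. So $[\![1,m]\!]$ splits into $O(\Lambda^2)$ ranges of $\mu$ on which the side and the box are constant. On each range, substituting Definition 1 into $w_ig$ gives a polynomial in $(\mu,\pi)$ with the same denominator.

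Sort the $O(n\Lambda^2)$ endpoints of all these ranges. Scan them in order, adding a polynomial to a running sum when its range begins and subtracting it when its range ends. Since $n\le m$, the running sum always has size $(B+\Lambda)^{O(1)}$.

Repeat this for each $I$ and divide by $\sum_iw_i$. This covers $[\![1,m]\!]\times[\delta,1-\delta]$ by $n\Lambda^{O(1)}$ rectangles, each carrying a polynomial within $3\varepsilon$ of $L+\log m$.

*Step 3: maximization.* Apply Lemma 3 on each rectangle, and return the candidate with the largest polynomial value. The total cost is $n(B+\Lambda)^{O(1)}$.

*Error.* Lemma 1 and (5) give, for every state,

$$Q(s)|_{\pi^\circ}\ge Q_K(s)|_{\pi^\circ}\ge(1-\varepsilon)^2Q(s)|_\pi.$$

Restricting $\pi$ to $[\delta,1-\delta]$ thus lowers $\max L$ by at most $4\varepsilon$. Replacing $L$ by the polynomials loses at most $6\varepsilon$, and Lemma 3 loses at most $\varepsilon$. The output is $11\varepsilon$-optimal, so it suffices to run the algorithm with $\varepsilon/16$. □

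### B.5 Computing the coefficients

*Proof of Theorem 2.* Define

$$F_h=\sum_{a+d+c=h-1}Q(a,d,c)X^aY^c,\qquad F_h^0=F_h|_{Y=0}.$$

The required numbers are the coefficients of $F_m/m\in\mathbb Q[X,Y,\pi]$. Let

$$R_h=X^{h-1},\qquad S_h=\sum_{a+c=h-1}X^aY^c,\qquad T_h=\sum_{a+c\le h-1}X^aY^c.$$

A state $(a,d',0)$ of size $k<h$ appears in the last sum of (3) for exactly one state of size $h$ for each $c\in[\![0,h-k-1]\!]$. Summing (3) therefore gives

$$F_h=\pi(S_h+A_h+A'_h)+\frac qh(T_h+G_h+G'_h+C_h),\tag{6}$$

where

$$A_h=\sum_{k<h}X^{h-k}\frac{F_k}k,\qquad G_h=\sum_{k<h}X^{h-k}F_k,\qquad C_h=\sum_{k<h}(1+Y+\dots+Y^{h-k-1})F^0_k,$$

and $A'_h,G'_h$ are defined with $Y^{h-k}$ in place of $X^{h-k}$. With $D_h=\sum_{k<h}F^0_k$, we have

$$\begin{aligned}
A_{h+1}&=X(A_h+F_h/h),&A'_{h+1}&=Y(A'_h+F_h/h),\\
G_{h+1}&=X(G_h+F_h),&G'_{h+1}&=Y(G'_h+F_h),\\
C_{h+1}&=YC_h+D_h+F^0_h,&D_{h+1}&=D_h+F^0_h,\\
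S_{h+1}&=YS_h+XR_h,&T_{h+1}&=T_h+YS_h+XR_h,
\end{aligned}$$

and $R_{h+1}=XR_h$. At $h=1$, the sequences $R,S,T$ equal $1$ and the other six vanish.

Collect these nine sequences and their values at $Y=0$ in a vector $V_h$ of length $18$. Eliminating $F_h$ and $F_h^0$ by (6) gives $V_{h+1}=M_hV_h$. The entries of the explicit matrix $M_h$ have degree at most one in each of $X,Y,\pi$. Applying these matrices one at a time costs $\sum_{h<m}O(h^3)=O(m^4)$ operations.

For the faster bound, compute $M_{m-1}\cdots M_1$ by recursively multiplying its two halves. A product of $\ell$ consecutive matrices has degree at most $\ell$ in each variable. By Kronecker substitution, obtaining it from its halves takes a constant number of univariate multiplications in degree $O(\ell^3)$.

Multiplication in degree $D$ costs $O(D\log D\log\log D)$ operations [Cantor and Kaltofen, 1991]. Depth $i$ of the recursion therefore costs $O(2^i(m/2^i)^3\log m\log\log m)$. Summing this geometric series proves the bound. □

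### B.6 Concavity

*Proof of Proposition 1.* Fix $x$ and $\mu$. Let $f=\Pr(x\mid\mu,\cdot)$ and $\Delta=f'^2-ff''$. By hypothesis, $\Delta\ge0$ on $[0,1]$. We first show that every interval $J\subset[0,1]$ of length $\varepsilon/2$ satisfies

$$\int_J\Delta\ge2^{-O(\Lambda^2)}.\tag{7}$$

*Upper bound.* For complex $|\pi|\le5$, each parenthesis in (1) has modulus at most $6$. Lemma 4 gives $|f|\le6m^{10}$. By Cauchy's estimates, $|\Delta|$ and $|\Delta'|$ are at most $M=300m^{20}$ on $|\pi|\le4$.

*Lower bound at one point.* We claim that $\max_{[0,1]}\Delta\ge m^{-4}/6$. If $x\ne\mu$, then $f(1)=0$ and $f\ge q/m^2$ by (4). Hence $\Delta(1)=f'(1)^2\ge m^{-4}$.

If $x=\mu$, then $f(1)=1$. Also $f(0)=1/m$, since $Q=1$ solves (3) at $\pi=0$. So $(\log f)'$ takes the value $\log m$ somewhere in $(0,1)$.

By (1), $f'(1)$ is an average over paths of $\sum_i(1-\rho_i)$, where $\rho_i=h_{i+1}/h_i$. On each path $\prod_i\rho_i=1/m$, and the step that first reaches a singleton has $\rho_i\le\frac12$. Now $1-\rho\le-\log\rho$, with a gap of at least $\log2-\frac12>\frac16$ when $\rho\le\frac12$. Thus $(\log f)'(1)\le\log m-\frac16$.

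By the mean value theorem, $\Delta/f^2=-(\log f)''\ge\frac16$ at some point. The claim follows because $f\ge m^{-2}$ by (4).

*Lower bound on $J$.* Let $\nu=\max_J\Delta$, and let $p$ interpolate $\Delta$ at $D+1$ equally spaced points spanning $J$. On $[0,1]$, Lagrange's formula and Hermite's remainder formula on the circle $|\pi|=4$ give, respectively,

$$|p|\le(D+1)(2D/\varepsilon)^D\nu,\qquad|\Delta-p|\le\tfrac43M\,3^{-D-1}.$$

Choose $D=O(\log m)$ so that the second bound is at most $m^{-4}/12$. The claim then forces $\nu\ge2^{-O(\Lambda^2)}$. Since $\Delta\ge0$ and $|\Delta'|\le M$, we have $\int_J\Delta\ge\frac\nu2\min(\frac\varepsilon4,\frac\nu{2M})$. This proves (7).

*Conclusion.* On $[0,1)$, we have $-(\log f)''=\Delta/f^2\ge\Delta$. Each $\Delta$ is a nonzero polynomial, so $L(\hat\mu,\cdot)$ is strictly concave and has a unique maximizer $\pi^*$.

Suppose that $|\hat\pi-\pi^*|>\varepsilon$. The slope of $L(\hat\mu,\cdot)$ in the direction of $\hat\pi$ is nonpositive at $\pi^*$. Averaging (7) over the sample shows that it is at most $-2^{-O(\Lambda^2)}$ beyond distance $\varepsilon/2$. Therefore

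$$L(\hat\mu,\pi^*)-L(\hat\mu,\hat\pi)\ge\frac\varepsilon2\,2^{-O(\Lambda^2)}.$$

For $C$ large enough, this contradicts $2^{-C\Lambda^2}$-optimality. □

## C GOD Model proofs

We prove Theorem 4.

### C.1 Likelihood expression

Reversing and complementing the bits maps $E_k$ to $E_{m+1-k}$, so we may assume $x\ge\mu$. Set $y_k=\|b-E_k\|_1-\|b-E_x\|_1$. Then $y_x=0$ and $y_{k+1}-y_k=1-2b_k$. We have $x\in\mathcal M(b)$ exactly when all the $y_k$ are nonnegative, and in that case

$$\frac1{|\mathcal M(b)|}=\int_0^1t^{\#\{k\ne x:\ y_k=0\}}\,dt.$$

Read this walk outwards from $x$ in both directions. Give weight $z$ to each flipped bit and weight $t$ to each return to zero.

- In the $m-x$ steps to the right, flipped bits are the down steps.
- In the first $x-\mu$ steps to the left, flipped bits are the up steps.
- In the last $\mu-1$ steps to the left, flipped bits are the down steps.

Let $U$ and $V$ be the matrices indexed by $y\ge0$ whose nonzero entries are $U(y,y+1)=1$, $V(1,0)=t$ and $V(y,y-1)=1$ for $y\ge2$. Set

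$$P_1=zU+V,\qquad P_2=U+zV.$$

Let $\alpha_i$ be row $0$ of $P_1^i$, let $\beta_j=P_2^j\mathbf 1$, and let $\lambda(i,j)=\alpha_i\beta_j$. All the sums involved are finite. The two halves of the walk use disjoint bits, so

$$\sum_ru(\mu,x,r)z^r=\int_0^1\lambda(x-\mu,\mu-1)\,\lambda(0,m-x)\,dt.\tag{8}$$

### C.2 Algorithm

Expanding the products gives

$$(1+z^2)P_1P_2-zP_1^2-zP_2^2=(1-z^2)(VU-z^2UV).$$

The matrix $VU-z^2UV$ is diagonal, with entries $-z^2t,\ t-z^2,\ 1-z^2,\ 1-z^2,\dots$ Multiplying by $\alpha_i$ on the left and by $\beta_j$ on the right, we obtain

$$\begin{aligned}z\lambda(i+2,j)={}&(1+z^2)\lambda(i+1,j+1)-z\lambda(i,j+2)-(1-z^2)^2\lambda(i,j)\\&-(1-z^2)\big[(t-1)\alpha_i(1)\beta_j(1)+(z^2-1-z^2t)\alpha_i(0)\beta_j(0)\big].\end{aligned}\tag{9}$$

Fix numerical values of $t$ and $z\ne0$. The rows $\alpha_i$ for $i\le m$ and the entries $\beta_j(y)$ for $j+y\le m$ take $O(m^2)$ operations. Starting from $\lambda(0,j)=\beta_j(0)$ and $\lambda(1,j)=z\beta_j(1)$, equation (9) gives all $\lambda(i,j)$ with $i+j<m$ in $O(m^2)$ further operations.

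The integrand in (8) has degree less than $m$ in each of $t$ and $z$. We evaluate it on the grid $[\![1,m]\!]^2$, for all $(\mu,x)$ together, in $O(m^4)$ operations. Inverting the Vandermonde matrix once gives exact weights for integration in $t$ and for interpolation in $z$. Applying them costs $O(m^2)$ for each pair $(\mu,x)$, so the total is $O(m^4)$. All the numbers involved have bit length polynomial in $m$.

Finally, each GOD probability belongs to $\mathcal P_m$. It is positive for $0<\pi<1$, as the choice $b=E_x$ shows. Apply Lemma 1 with $K=m$, and keep the intervals contained in $[\frac12,1]$. For each $\mu$ and each interval, replace the logarithms in $L$ by polynomials using Lemma 2, and maximize their weighted average using Lemma 3.

The three lemmas lose at most $2\varepsilon$, $2\varepsilon$ and $\varepsilon$, respectively. Running them with $\varepsilon/8$ and keeping the best candidate gives an $\varepsilon$-optimal pair in $(m+B+\Lambda)^{O(1)}$ bit operations. □
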